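# Recovering a nonderogatory matrix from the couplings of its isometric projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-dimensional coupling of two square matrices is the largest real inner product between their $k\times k$ isometric projections. We ask for which $k$ the couplings of a complex $n\times n$ matrix $A$ with all test matrices determine $A$ up to unitary similarity. For $n\ge3$, we prove that the smallest dimension that works for every nonderogatory $A$ is exactly $\max(3,\lceil n/2\rceil)$. The same holds for the larger class of matrices whose Kippenhahn polynomial has no repeated factor. If this polynomial is irreducible, as it is for almost every $A$, then $k=3$ suffices for every $n\ge 3$. With real isometries and real test matrices, some nonderogatory matrices need $k\ge n-1$. The threshold for arbitrary complex matrices is left open.

**Key words.** isometric projection, trace maximization, unitary similarity, generalized numerical range, Kippenhahn polynomial

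**AMS subject classifications.** 15A21, 15A60, 47A12

## 1. Introduction

Large matrices are often compared through small projections. Fraikin, Nesterov, and Van Dooren [6] measure the similarity of two square matrices $A$ and $B$, of orders at least $k$, by the optimal coupling

$$f_k(A,B)=\max_{U^*U=V^*V=I_k}\Re\operatorname{tr}\big((U^*AU)^*\,V^*BV\big).\tag{1.1}$$

They evaluate or bound this quantity for a given $k$ and relate it to graph matching. A user of (1.1) has to choose $k$, which raises an inverse question: how small can $k$ be without losing information about $A$?

For $A,A'\in\mathbb C^{n\times n}$, write $A\sim_kA'$ if $f_k(A,B)=f_k(A',B)$ for all $B$, and $A\cong A'$ if the two matrices are unitarily similar. We prove that, if $A$ is nonderogatory and $n\ge3$, then

$$A\sim_kA'\quad\text{and}\quad k\ge\max(3,n/2)\qquad\Longrightarrow\qquad A\cong A'.$$

Nothing is assumed about $A'$ beyond its order, and the bound on $k$ is sharp for every $n\ge3$. For almost every $A$, the dimension $k=3$ suffices and $k=2$ does not.

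The extreme dimensions are classical. For $k=1$, the couplings give the field of values, which $A$ always shares with a complex symmetric matrix [9]. For $k=n$, they give the convex hull of the unitary orbit, and hence the orbit. The sets of $k\times k$ projections are studied in [13].

Two other lines of work are close to our question. Gau and Wu [7] show that the higher-rank numerical ranges of rank at most $\lfloor n/2\rfloor+1$ carry exactly the same information as the Kippenhahn polynomial. They note that this does not determine the unitary similarity class. Arveson's theorem [1], [5] does determine the class of a unitarily irreducible matrix, from the norms $\|A\otimes X+I\otimes Y\|$, with test matrices $X,Y$ of the full order $n$. Related uniqueness theorems for reducible matrices [8], [14] need a minimality assumption, since one direct summand can hide another. To our knowledge, the smallest sufficient dimension in (1.1) has not been considered before.

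The proof uses some familiar ideas. Operators can be identified from the inner products in an analytic family of vectors, as in Cowen–Douglas theory [3]. Three vectors are needed to tell a unitary map from an antiunitary one, as observed by Bargmann [2]. The subspaces on which we project are a two-matrix version of rational Krylov subspaces [15]. The main new steps are a dimension count for these subspaces (Lemma 4.3) and a perturbation argument for a small summand hidden in the middle of the spectrum (Lemma 5.1).

Section 2 fixes the notations. Section 3 collects known facts and derives the lower bounds. Section 4 shows how to recover one summand and settles the generic case. The main theorem is proved in section 5, and section 6 concludes.

## 2. Notations

Throughout, $A$ and $A'$ are square matrices of the same order $n$, and $k\le n$. A prime marks an object built from $A'$. Derivatives are denoted by dots.

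**2.1. The Hermitian pencil.** Write $A=H+iK$ with $H$ and $K$ Hermitian. For $p\in\mathbb C^3$ and $\theta\in\mathbb R$, let

$$L(p)=p_0I+p_1H+p_2K,\qquad H_\theta=\cos\theta\,H+\sin\theta\,K.$$

The form $\det L(p)$ is the *Kippenhahn polynomial* of $A$ [12]. The eigenvalues of $H_\theta$ are $\lambda_1(\theta)\ge\dots\ge\lambda_n(\theta)$. When $\lambda_j(\theta)>\lambda_{j+1}(\theta)$, we denote by $\mathcal P_j(\theta)$ the span of the eigenvectors of the $j$ largest ones. We also set $\mathcal P_0=\{0\}$ and $\mathcal P_n=\mathbb C^n$.

A direction $\theta$ is *regular* if $H_\theta$ has $n$ distinct eigenvalues. We call $A$ *squarefree* if its Kippenhahn polynomial has no repeated factor. The discriminant with respect to $p_0$ shows that this holds if and only if some direction is regular. All but finitely many directions modulo $2\pi$ are then regular.

Every nonderogatory matrix is squarefree. Indeed, the powers of $xH+yK$ of degree less than $n$ are linearly independent at $(x,y)=(1,i)$. This is the nonvanishing of a polynomial in $(x,y)$, so they are also independent at some real point.

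**2.2. Blocks.** A subspace is *reducing* if it is invariant under $H$ and $K$. A *block* of $A$ is its restriction $E$ to a minimal nonzero reducing subspace $\mathcal E$. For any direct summand $E$, we write $L_E$ for the corresponding restriction of $L$.

If $\theta$ is regular, every reducing subspace is spanned by eigenvectors of $H_\theta$. A squarefree matrix is therefore the orthogonal sum of its blocks, and each eigenvalue of $H_\theta$ belongs to exactly one of them. In particular, no two of its blocks are unitarily similar.

For a subspace $\mathcal X$, put $\mathcal X^+=\mathcal X+H\mathcal X+K\mathcal X$. If $\mathcal E$ is the space of a block, then

$$\{0\}\ne\mathcal X\subsetneq\mathcal E\quad\Longrightarrow\quad\dim\mathcal X^+>\dim\mathcal X.\tag{2.1}$$

**2.3. Resolvents.** Let $Q$ be the open convex set of all $q\in\mathbb R^3$ for which $L(q)$ and $L'(q)$ are positive definite. For a vector $x$, let

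$$\mathcal R(x)=\operatorname{span}\{L(q)^{-1}x:\ q\in Q\}.$$

We can take $L(q)=zI-H_\phi$ for any $\phi$ and all large $z$. Hence $\mathcal R(x)$ contains the component of $x$ in every eigenspace of every $H_\phi$.

## 3. Known facts and lower bounds

The material in this section follows quickly from standard results. Those quoted by name without a reference can be found in [10].

**3.1. The convex hull of the projections.** Let $\mathcal C_k(A)$ be the convex hull of $\{U^*AU:U^*U=I_k\}$.

**Lemma 3.1.** *We have $A\sim_kA'$ if and only if $\mathcal C_k(A)=\mathcal C_k(A')$. In this case the following hold.*

(a) *For $j\le k$, we have $A\sim_jA'$ and $\lambda_j(\theta)=\lambda_j'(\theta)$ for all $\theta$.*

(b) *For every subspace $\mathcal S$ of dimension at most $k$, there are finitely many linear isometries $J_\nu:\mathcal S\to\mathbb C^n$ and weights $t_\nu>0$ of sum one such that*

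$$x^*L(p)y=\sum_\nu t_\nu\,(J_\nu x)^*L'(p)(J_\nu y)\qquad(x,y\in\mathcal S,\ p\in\mathbb C^3).\tag{3.1}$$

(c) *If $\mathcal P_j(\theta)$ and $\mathcal P'_j(\theta)$ are defined and $\mathcal P_j(\theta)\subset\mathcal S$, then every $J_\nu$ maps $\mathcal P_j(\theta)$ onto $\mathcal P'_j(\theta)$.*

(d) *If these two spaces are defined and $j<k$, then the projections $\tilde A$ and $\tilde A'$ of $A$ and $A'$ on their orthogonal complements satisfy $\tilde A\sim_{k-j}\tilde A'$.*

*Proof.* On matrices $B$ of order $k$, the function $f_k(A,\cdot)$ is the support function of $\mathcal C_k(A)$. For larger $B$, we have $f_k(A,B)=\max_Vf_k(A,V^*BV)$. This proves the equivalence.

Taking leading principal submatrices gives $\mathcal C_j(A)=\mathcal C_j(A')$. By Ky Fan's maximum principle, $f_j(A,e^{i\theta}I_j)=\lambda_1(\theta)+\dots+\lambda_j(\theta)$, and (a) follows. For (b), write the projection of $A$ on $\mathcal S$ as a convex combination of projections of $A'$.

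The trace of $H'_\theta$ on $J_\nu\mathcal P_j(\theta)$ is at most $\lambda_1(\theta)+\dots+\lambda_j(\theta)$, with equality only if this subspace is $\mathcal P'_j(\theta)$. By (3.1), equality holds on average, which proves (c).

For (d), take $\mathcal S=\mathcal P_j(\theta)\oplus\mathcal S_1$, where $\mathcal S_1\perp\mathcal P_j(\theta)$ has dimension $k-j$. By (c), $J_\nu\mathcal S_1\perp\mathcal P'_j(\theta)$. Thus $\mathcal C_{k-j}(\tilde A)\subset\mathcal C_{k-j}(\tilde A')$, and the reverse inclusion is symmetric. ∎

Since $\lambda_{n+1-j}(\theta)=-\lambda_j(\theta+\pi)$, part (a) gives

$$A\sim_kA',\quad 2k\ge n\quad\Longrightarrow\quad\det L=\det L'.\tag{3.2}$$

**3.2. Normal matrices and matrices of order two.** The Kippenhahn polynomial gives the eigenvalues of $A$ and $\|A\|_F^2=\operatorname{tr}H^2+\operatorname{tr}K^2$. By the Schur form, it therefore determines $A$ up to unitary similarity if $A$ is normal or if $n\le2$.

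For $n=2$, let $H^\circ$ and $K^\circ$ be the traceless parts of $H$ and $K$. Then

$$\det L(p)=\tfrac14\big(\operatorname{tr}L(p)\big)^2-\tfrac12\operatorname{tr}(p_1H^\circ+p_2K^\circ)^2.$$

If $A$ is a single block, $H^\circ$ and $K^\circ$ are linearly independent, so this quadratic form has rank three. Hence every block of order at most two has an irreducible Kippenhahn polynomial.

**3.3. Dimensions that are too small.**

**Proposition 3.2.** *Let $n\ge3$ and $k<\max(3,n/2)$. There are nonderogatory matrices $A\not\cong A'$ with the same set of $k\times k$ isometric projections. Moreover, $A\sim_2A^T$ for every $A$, whereas $A\not\cong A^T$ for almost every $A$.*

*Proof.* By the Fan–Pall theorem [4], the $k\times k$ projections of a Hermitian matrix with eigenvalues $\lambda_1>\dots>\lambda_n$ are the Hermitian matrices whose ordered eigenvalues satisfy $\lambda_i\ge\mu_i\ge\lambda_{n-k+i}$. If $2k<n$, these conditions do not involve $\lambda_{k+1}$, which can therefore be moved.

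The projections of $A^T$ are the transposes of those of $A$. By section 3.2, a matrix of order at most two is unitarily similar to its transpose. So $A$ and $A^T$ have the same projections for $k\le2$.

Now let $A$ have superdiagonal $(2,1,\dots,1)$ and zeros elsewhere (for $n=3$, compare [7]). It is nonderogatory. A unit vector $x\in\ker A$ has $\|A^*x\|=2$, and the corresponding number for $A^T$ is $1$. Hence $A\not\cong A^T$. By Specht's theorem, some word has different traces at $(A,A^*)$ and $(A^T,\bar A)$. This is a polynomial condition, so it holds for almost every $A$. ∎

**3.4. Real case.** The coupling is also considered in [6] with $A$, $B$, $U$, and $V$ all real. In the worst case, almost no reduction of the dimension is then possible.

**Proposition 3.3.** *If $k<2\lfloor n/2\rfloor$, there are real nonderogatory matrices of order $n$ with different spectra and the same real $k$-dimensional couplings.*

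*Proof.* Let $A$ be skew-symmetric with distinct eigenvalues. As in Lemma 3.1, it suffices to take $B$ of order $k$. Let $S$ be its skew-symmetric part. The real coupling equals $\sum_{i\le2\lfloor k/2\rfloor}\sigma_i(A)\sigma_i(S)$, where $\sigma_i$ denotes the $i$th largest singular value. Indeed, von Neumann's trace inequality gives this upper bound, and aligning the real canonical forms attains it. The smallest pair of nonzero singular values of $A$ does not appear and can be moved. ∎

From now on, isometries and test matrices are complex, even when $A$ is real.

## 4. Recovering one block

We first show that the couplings determine the inner products along short chains of resolvents. We then bound the length of a chain that is needed to span a block.

**4.1. Chains of resolvents.**

**Lemma 4.1.** *Let $A\sim_kA'$. Suppose that $\lambda_{a+1}(\theta)$ and $\lambda'_{a+1}(\theta)$ are simple eigenvalues, with unit eigenvectors $u_1$ and $u_1'$. Let $1\le d\le k-a$. For $i=2,\dots,d$, choose $q_i\in Q$ and an index $\rho(i)<i$, and put*

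$$u_i=L(q_i)^{-1}u_{\rho(i)},\qquad u_i'=L'(q_i)^{-1}u'_{\rho(i)}.$$

*Then $u_i^*L(p)u_j=u_i'^*L'(p)u_j'$ for all $i,j\le d$ and all $p$.*

*Proof.* Apply Lemma 3.1(b) to $\mathcal S=\mathcal P_a(\theta)+\operatorname{span}(u_1,\dots,u_d)$. By part (c) for $a$ and $a+1$, the vector $J_\nu u_1$ is a multiple of $u_1'$. After multiplying $J_\nu$ by a scalar of modulus one, we have $J_\nu u_1=u_1'$. Exchanging $A$ and $A'$ gives isometries $J'_\nu$ with $J_\nu'u_1'=u_1$.

We prove by induction on $i$ that $J_\nu u_i=u_i'$ and $J_\nu'u_i'=u_i$ for all $\nu$. Put $w=u_{\rho(i)}$ and $w'=u'_{\rho(i)}=J_\nu w$. By (3.1),

$$\begin{aligned}\sum_\nu t_\nu(J_\nu u_i-u_i')^*L'(q_i)(J_\nu u_i-u_i')&=u_i^*L(q_i)u_i-2\Re\,w^*u_i+w'^*u_i'\\&=w'^*u_i'-w^*u_i.\end{aligned}$$

The corresponding sum for the $J_\nu'$ has the opposite value. Both sums are nonnegative, so both vanish, and the induction step follows from positive definiteness. The conclusion is now (3.1). ∎

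**Corollary 4.2.** *In Lemma 4.1, let $u_1\in\mathcal E$ and $u_1'\in\mathcal E'$, where $\mathcal E$ and $\mathcal E'$ are reducing subspaces with $\dim\mathcal E'\le\dim\mathcal E$. If $\mathcal R(u_d)=\mathcal E$ and $d+2\le k-a$, then $A|_{\mathcal E}\cong A'|_{\mathcal E'}$.*

*Proof.* Append $L(q)^{-1}u_d$ and $L(\hat q)^{-1}u_d$ to the chain, with $q,\hat q\in Q$ arbitrary. Lemma 4.1 with $L(p)=I$ shows that $L(q)^{-1}u_d\mapsto L'(q)^{-1}u_d'$ extends to a linear isometry $W:\mathcal E\to\mathcal E'$. It is onto by the assumption on the dimensions. Taking $L(p)=A$ gives $W^*A'W=A|_{\mathcal E}$. ∎

**4.2. The length of a chain.** The next lemma rests on the fact that each step gains at least three dimensions until the block is filled.

**Lemma 4.3.** *Let $\mathcal E$ be the space of a block of order $m\ge3$ of a squarefree matrix, and let $\Theta$ be an open interval of regular directions. There is $\theta\in\Theta$ such that a unit eigenvector $u_1$ for the largest eigenvalue of $H_\theta|_{\mathcal E}$ has the following properties.*

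(a) *For $d=\max(1,\lceil m/3\rceil-1)$, there is a chain $u_i=L(q_i)^{-1}u_{i-1}$, $2\le i\le d$, with $q_i\in Q$ and $\mathcal R(u_d)=\mathcal E$.*

(b) *If $m\le5$, then $u_1$ is a cyclic vector of $H_\phi|_{\mathcal E}$ for a dense set of $\phi\in\Theta$.*

*Proof.* Choose orthonormal eigenvectors $v_1(\phi),\dots,v_m(\phi)$ of $H_\phi|_{\mathcal E}$ that are real analytic on $\Theta$, with $v_1$ belonging to the largest eigenvalue. Starting from $\Omega_0=\{1\}$, define

$$\mathcal V_j=\operatorname{span}\{v_i(\phi):i\in\Omega_j,\ \phi\in\Theta\},\qquad\Omega_{j+1}=\{i:\ v_i(\phi)\not\perp\mathcal V_j\text{ for some }\phi\in\Theta\}.$$

*Step 1: $\dim\mathcal V_0\ge3$.* After multiplying $A$ by a scalar of modulus one, we may assume in this step that $0\in\Theta$. For small real $t$, let $\mu(t)$ be the largest eigenvalue of $(H+tK)|_{\mathcal E}$, with unit eigenvector $v(t)\in\mathcal V_0$. The vector $v(t)$ cannot stay on one line, since that line would be reducing.

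Suppose that $\dim\mathcal V_0=2$. Since $\mathcal V_0$ is not reducing, there is $h\perp\mathcal V_0$ such that the functionals $h^*H$ and $h^*K$ do not both vanish on $\mathcal V_0$. They satisfy $(h^*H+t\,h^*K)v(t)=0$. They are independent on $\mathcal V_0$, for otherwise $v(t)$ would stay on one line. Hence $v(t)$ is a multiple of $x+ty$ for some basis $x,y$ of $\mathcal V_0$.

The identity $(H+tK)(x+ty)=\mu(t)(x+ty)$ now shows that $\mu$ is a polynomial, and then that its degree is at most one. The affine function $v(0)^*(H+tK)v(0)$ is at most $\mu(t)$, with equality at $t=0$, so it equals $\mu(t)$. Thus $v(t)$ stays on the line of $v(0)$, a contradiction.

*Step 2: if $|\Omega_{j+1}|<m$, then*

$$\dim\mathcal V_j+2\le|\Omega_{j+1}|\le\dim\mathcal V_{j+1}-1.\tag{4.1}$$

Let $i\in\Omega_j$ and $l\notin\Omega_{j+1}$. Then $v_l(\phi)^*Mv_i(\psi)=0$ for $M=I$, and therefore for $M=H_\phi$ and $M=H_\psi$. It follows that the same holds for $M=H$ and $M=K$, first when $\phi-\psi\notin\pi\mathbb Z$ and then by continuity. Hence, for all $\phi\in\Theta$,

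$$\mathcal V_j\subset\mathcal V_j^+\subset\operatorname{span}\{v_i(\phi):i\in\Omega_{j+1}\}\subset\mathcal V_{j+1}.$$

The first inclusion is strict by (2.1). The third space has the constant dimension $|\Omega_{j+1}|$. It must depend on $\phi$, since otherwise it would be reducing. So the other two inclusions are strict as well, which proves (4.1).

Steps 1 and 2 give $\dim\mathcal V_j\ge\min(m,3j+3)$, and so $\mathcal V_d=\mathcal E$. They also give $|\Omega_1|=m$ when $m\le5$.

*Step 3: choice of the chain.* For each $i\in\Omega_1$, there is $\phi_i$ such that the analytic function $\theta\mapsto v_i(\phi_i)^*v_1(\theta)$ is not identically zero. Choose $\theta$ outside the zeros of these functions and put $u_1=v_1(\theta)$. For a dense set of $\phi$, we then have $v_i(\phi)^*u_1\ne0$ for all $i\in\Omega_1$. This proves (b), and it gives $\mathcal R(u_1)\supset\mathcal V_1$ by section 2.3.

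Suppose that $\mathcal R(u_j)\supset\mathcal V_j$. For each $i\in\Omega_{j+1}$, there is $\phi_i$ such that the analytic function $q\mapsto v_i(\phi_i)^*L(q)^{-1}u_j$ is not identically zero on $Q$. Choose $q_{j+1}$ outside the zero sets of these functions. As before, $\mathcal R(u_{j+1})\supset\mathcal V_{j+1}$. All the $u_j$ lie in $\mathcal E$, so (a) follows. ∎

**4.3. Generic matrices.**

**Theorem 4.4.** *Let $n\ge3$, and let the Kippenhahn polynomial of $A$ be irreducible over $\mathbb C$. Then $A\sim_3A'$ implies $A\cong A'$. The hypothesis holds for almost every $A$.*

*Proof.* Take a regular $\theta$ and a unit eigenvector $u_1$ for $\lambda_1(\theta)$. By Lemma 3.1(a), $\lambda_1'(\theta)$ is simple too. By Gauss's lemma, the characteristic polynomial of $H+tK$ is irreducible over $\mathbb C(t)$. Thus $u_1$ is cyclic over this field, and hence cyclic for $H+tK$ for all but finitely many real $t$. It follows that $\mathcal R(u_1)=\mathbb C^n$. Apply Corollary 4.2 with $a=0$, $d=1$, and $\mathcal E=\mathcal E'=\mathbb C^n$.

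The reducible forms of degree $n$ are an algebraic set, so the last assertion needs only one example. Let $H=\operatorname{diag}(1,\dots,n)$, and let $K$ be the matrix of ones. Then $\det(zI+H+tK)=\chi(z)+t\dot\chi(z)$, where $\chi(z)=\prod_j(z+j)$. This is irreducible because $\chi$ and $\dot\chi$ are coprime. ∎

## 5. The general squarefree case

A block of order $m$ can be approached from either end of the spectrum. When $k\ge n/2$, the better end leaves at least $m/2$ dimensions for the chain. This is enough for section 4 if $m\ge5$. A block of order three or four may be left with only two dimensions, and these cannot separate it from its transpose. We deal with this first, by reusing a dimension already spent on another block.

**5.1. A perturbation lemma.**

**Lemma 5.1.** *Let $A=G\oplus E$ and $A'=G'\oplus E'$ act on $\mathcal G\oplus\mathcal E$ and $\mathcal G'\oplus\mathcal E'$, and let $A\sim_3A'$. Suppose that $p,r\in\mathbb R^3$ satisfy the following conditions and their analogues for $A'$.*

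(i) *$L(r)\succeq0$, and its kernel is spanned by a unit vector $e\in\mathcal G$.*

(ii) *$L_E(p)\succeq0$, and its kernel is spanned by a unit vector $u$ that is not a common eigenvector of $H$ and $K$.*

(iii) *$L_G(p)$ is nonsingular, and $x^*L(p)x>0$ for all nonzero $x\in\mathcal G\cap e^\perp$.*

*Then, for all $q\in Q$ and $\xi,\eta\in\mathbb C^3$, the number*

$$\big(L(\xi)u\big)^*L_E(r)^{-1}L(\eta)L(q)^{-1}u\tag{5.1}$$

*is the same for $A$ and $A'$.*

*Proof.* By (ii) and continuity, we may assume that $u$ and $L(q)^{-1}u$ are linearly independent. We construct a three-dimensional coupling problem whose optimality conditions contain (5.1). By a *null vector* of a Hermitian form we mean a vector in the kernel of its matrix.

*Step 1: a form in two vectors.* For $\tau>0$, let $c$ be the largest eigenvalue of $F_\tau=L_E(q)^{-1}-\tau L_E(p)$. Then

$$0<u^*L(q)^{-1}u\le c\le\|L(q)^{-1}\|.$$

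As $\tau\to\infty$, the other eigenvalues tend to $-\infty$, and a suitable unit eigenvector $u_\tau$ for $c$ tends to $u$. The same statements hold for $F_\tau'$ and its leading eigenvector $u_\tau'$. Put $w_\tau=L(q)^{-1}u_\tau$ and

$$\begin{aligned}\Phi(z_1,z_2)&=z_1^*(cI+\tau L(p))z_1-2\Re\,z_1^*z_2+z_2^*L(q)z_2\\&=z_1^*\big(cI+\tau L(p)-L(q)^{-1}\big)z_1+\big\|L(q)^{1/2}\big(z_2-L(q)^{-1}z_1\big)\big\|^2.\end{aligned}$$

In this proof, a primed form is obtained by replacing $L$ with $L'$ and keeping all scalar coefficients, including $c$. Fix any $\tau$ so large that:

- $u_\tau$ and $w_\tau$ are independent;
- $F_\tau$ and $F_\tau'$ each have exactly one positive eigenvalue, counted with multiplicity;
- $\Phi$ is nondegenerate on $\mathcal G^2$ and positive definite on $(\mathcal G\cap e^\perp)^2$, and $\Phi'$ is nondegenerate on $\mathcal G'^2$.

The last item is possible by (iii). On $\mathcal E^2$, the form $\Phi$ is positive semidefinite, with kernel spanned by $(u_\tau,w_\tau)$. For large $s$, the form

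$$\hat\Phi(z_1,z_2)=\Phi(z_1,z_2)+s\big(|e^*z_1|^2+|e^*z_2|^2\big)$$

is positive definite on $\mathcal G^2$. It is then positive semidefinite on the whole space, with kernel spanned by $(u_\tau,w_\tau)$.

*Step 2: a form in three vectors.* For an $n\times3$ matrix $Z=[z_0,z_1,z_2]$, let

$$\Psi_0(Z)=\sigma\,z_0^*L(r)z_0+\Phi(z_1,z_2).$$

Put $X_0^G=[e,0,0]$, $X_0^E=[0,u_\tau,w_\tau]$, and $X_0=X_0^G+X_0^E$. The matrix $X_0$ has rank three. Suppose that

$$Z^*Z=X_0^*X_0\qquad\text{or}\qquad Z^*X_0+X_0^*Z=0,\tag{5.2}$$

and let $z_\perp=z_0-ee^*z_0$. Then $|e^*z_1|\le\|z_\perp\|$ and $|e^*z_2|\le\|z_\perp\|\,\|w_\tau\|$. In the first case this is Bessel's inequality. In the second it follows from $e^*z_1=-z_0^*u_\tau$ and $e^*z_2=-z_0^*w_\tau$.

By (i), we can thus fix $\sigma>0$ so large that (5.2) implies $\Psi_0(Z)\ge\|z_\perp\|^2+\hat\Phi(z_1,z_2)$. Consequently,

$$\text{(5.2) and }\ \Psi_0(Z)\le0\quad\Longrightarrow\quad Z\in\operatorname{span}(X_0^G,X_0^E).\tag{5.3}$$

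*Step 3: the perturbation.* For real $\varepsilon,\alpha,\beta$, consider the form

$$\Psi_0(Z)+2\varepsilon\,\Re\,z_0^*\big(L(\xi)z_1+L(\eta)z_2\big)+\alpha\|z_0\|^2+\beta\|z_1\|^2.$$

It is the direct sum of its restrictions to $\mathcal G^3$ and $\mathcal E^3$. At $\varepsilon=\alpha=\beta=0$, each restriction has zero as a simple eigenvalue, with eigenvectors $X_0^G$ and $X_0^E$. The Jacobian of these two eigenvalues with respect to $(\alpha,\beta)$ is diagonal and nonsingular. The implicit function theorem gives continuous functions $\alpha(\varepsilon)$ and $\beta(\varepsilon)$, vanishing at $0$, that keep both eigenvalues equal to zero.

Call the resulting form $\Psi_\varepsilon$. It has null vectors $X_\varepsilon^G\to X_0^G$ in $\mathcal G^3$ and $X_\varepsilon^E\to X_0^E$ in $\mathcal E^3$. Let $X_\varepsilon$ be their sum.

Write $X_\varepsilon^E=[x_0,x_1,x_2]$ and $b=L(\xi)u_\tau+L(\eta)w_\tau$. The first block row of the null vector equation, and the inner product of that equation with $X_0^E$, read

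$$(\sigma L_E(r)+\alpha I)x_0+\varepsilon\big(L(\xi)x_1+L(\eta)x_2\big)=0,\qquad\varepsilon\,b^*x_0+\beta\,u_\tau^*x_1=0.$$

Eliminating $x_0$ gives

$$\lim_{\varepsilon\to0}\sigma\beta(\varepsilon)/\varepsilon^2=b^*L_E(r)^{-1}b.\tag{5.4}$$

*Step 4: global optimality.* Let $\mathbb T$ be the group of unitary matrices $\omega_1I_{\mathcal G}\oplus\omega_2I_{\mathcal E}$. Its elements commute with $A$ and preserve $\Psi_\varepsilon$. We claim that, for small $\varepsilon$,

$$Y^*Y=X_\varepsilon^*X_\varepsilon\ \text{ and }\ \Psi_\varepsilon(Y)\le0\quad\Longrightarrow\quad Y\in\mathbb TX_\varepsilon.\tag{5.5}$$

Suppose that there are counterexamples $Y_\varepsilon$ along a sequence $\varepsilon\to0$. By (5.3), their limit points lie in $\mathbb TX_0$. After multiplying $Y_\varepsilon$ by an element of $\mathbb T$, we may assume that $X_\varepsilon$ is a nearest point of $\mathbb TX_\varepsilon$ to $Y_\varepsilon$ in the Frobenius norm. Then $D_\varepsilon=Y_\varepsilon-X_\varepsilon$ is nonzero and tends to zero. Let $Z$ be a limit point of $D_\varepsilon/\|D_\varepsilon\|_F$.

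From $D_\varepsilon^*X_\varepsilon+X_\varepsilon^*D_\varepsilon=-D_\varepsilon^*D_\varepsilon$, we get $Z^*X_0+X_0^*Z=0$. Since $X_\varepsilon$ is a null vector, $\Psi_\varepsilon(D_\varepsilon)=\Psi_\varepsilon(Y_\varepsilon)\le0$, and so $\Psi_0(Z)\le0$. By (5.3), $Z=\gamma_1X_0^G+\gamma_2X_0^E$. The equation $Z^*X_0+X_0^*Z=0$ forces $\Re\gamma_1=\Re\gamma_2=0$. The choice of the nearest point makes $Z$ orthogonal to $iX_0^G$ and $iX_0^E$ in the real inner product, so $\Im\gamma_1=\Im\gamma_2=0$. This contradicts $\|Z\|_F=1$.

*Step 5: passage to $A'$.* Put $\Gamma=X_\varepsilon^*X_\varepsilon\succ0$. For an isometry $U$, the value $\Psi_\varepsilon(U\Gamma^{1/2})$ is a real affine function of $U^*AU$. By (5.5), this function has a unique minimizer on $\mathcal C_3(A)=\mathcal C_3(A')$. That minimizer must also be a projection of $A'$. Hence there is a matrix $X'_\varepsilon$ that minimizes $\Psi'_\varepsilon(Y)$ subject to $Y^*Y=\Gamma$ and satisfies

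$$X_\varepsilon'^*L'(\cdot)X_\varepsilon'=X_\varepsilon^*L(\cdot)X_\varepsilon.\tag{5.6}$$

Write $\Psi_\varepsilon(Z)=\sum_{i,j}z_i^*L(p^{ij})z_j$ with $p^{ji}=\overline{p^{ij}}$. Let $g_i=\sum_jL'(p^{ij})x_j'$, where the $x_j'$ are the columns of $X_\varepsilon'$. The first-order conditions put each $g_i$ in the range of $X'_\varepsilon$. Since $X_\varepsilon$ is a null vector, (5.6) gives $X_\varepsilon'^*g_i=0$. Thus $g_i=0$, and $X'_\varepsilon$ is a null vector of $\Psi'_\varepsilon$.

For small $\varepsilon$, its component in $\mathcal E'^3$ is nonzero. Otherwise a limit point would be a null vector of $\Psi_0'$ in $\mathcal G'^3$ of rank three, whereas all such null vectors are multiples of $[e',0,0]$. So $\Psi'_\varepsilon$ is degenerate on $\mathcal E'^3$ for all small $\varepsilon$, including $\varepsilon=0$.

It follows that $c$ is an eigenvalue of $F'_\tau$. Being positive, it is the largest one, and the kernel of $\Psi'_0$ on $\mathcal E'^3$ is spanned by $[0,u_\tau',w_\tau']$. Suitably scaled null vectors of $\Psi'_\varepsilon$ in $\mathcal E'^3$ therefore converge to this matrix. The derivation of (5.4) now applies to $E'$ with the same $\beta(\varepsilon)$, and we obtain

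$$b^*L_E(r)^{-1}b=b'^*L'_{E'}(r)^{-1}b'.$$

Letting $\tau\to\infty$ and polarizing in $(\xi,\eta)$ proves the lemma. ∎

**5.2. The exact threshold.**

**Theorem 5.2.** *Let $n\ge3$, and let $A\in\mathbb C^{n\times n}$ be nonderogatory or, more generally, squarefree. If $k\ge\max(3,n/2)$, then every $A'\in\mathbb C^{n\times n}$ with $A\sim_kA'$ is unitarily similar to $A$. For each smaller $k$, this fails for some nonderogatory $A$.*

*Proof.* The last assertion is Proposition 3.2. By (3.2), $A$ and $A'$ have the same Kippenhahn polynomial. So both are squarefree, with the same regular directions.

Call a block of either matrix *unmatched* if it is not unitarily similar to a block of the other. By section 2.2, it suffices to show that there is no unmatched block. Suppose otherwise, and let $E$ be one of the largest order $m$. By symmetry, we may assume that $A=G\oplus E$ on $\mathcal G\oplus\mathcal E$.

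If $m\le2$, cancel the factors of the matched blocks in $\det L=\det L'$. By section 3.2, each remaining block has an irreducible polynomial and is determined by it. Unique factorization then matches $E$, a contradiction. Hence $m\ge3$.

For regular $\theta$, let $a(\theta)$ be the number of eigenvalues of $H_\theta$ that exceed all those of $H_\theta|_{\mathcal E}$. This number is locally constant, and

$$a(\theta)+a(\theta+\pi)\le n-m\le2k-m.\tag{5.7}$$

Let $a$ be its minimum, so that $k-a\ge\lceil m/2\rceil$. Choose an interval $\Theta$ of regular directions on which $a(\theta)=a$, and take $\theta$ and $u=u_1$ from Lemma 4.3.

Let $u'$ be a unit eigenvector of $H'_\theta$ for $\lambda_{a+1}(\theta)$. It lies in the space $\mathcal E'$ of a block $E'$ of $A'$. The only block of $A$ with this eigenvalue is $E$, so $E'$ is unmatched and $\dim\mathcal E'\le m$. We reach a contradiction by proving that $E\cong E'$.

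*Case 1: $k-a\ge3$.* With $d$ as in Lemma 4.3, we have

$$k-a\ge\max(3,\lceil m/2\rceil)\ge\max(3,\lceil m/3\rceil+1)=d+2,$$

and Corollary 4.2 applies.

*Case 2: $k-a=2$.* Now $m\in\{3,4\}$ and $a\ge1$. We first show that, if $m=4$, the interval $\Theta$ can be chosen so that

$$\lambda_a+\ddot\lambda_a>0\quad\text{on }\Theta.\tag{5.8}$$

For $m=4$, (5.7) forces $a(\psi)=a$ for every regular $\psi$, and $n=2a+4$. By continuity, the eigenvalues of $H_\psi|_{\mathcal E}$ are the four middle eigenvalues of $H_\psi$ for every $\psi$. Subtract the same multiple of $I$ from $A$ and $A'$ so that $\operatorname{tr}E=0$. Since $E$ is a block, $H_\psi|_{\mathcal E}$ is never zero, so it has eigenvalues of both signs. Thus $\lambda_a(\psi)$ is the smallest positive eigenvalue of $H_\psi|_{\mathcal G}$.

Let $\psi_0$ minimize $\lambda_a$. By Rellich's theorem [11, Chapter II], the eigenvalues of the analytic Hermitian family $H_\psi|_{\mathcal G}$ are given near $\psi_0$ by analytic functions. One of them, $g$, equals $\lambda_a$ on an interval $[\psi_0,\psi_1]$ with $\psi_1>\psi_0$. On both sides of $\psi_0$, the function $g$ is locally positive, so $g\ge\lambda_a\ge g(\psi_0)$. Hence $g+\ddot g>0$ near $\psi_0$, and any short interval of regular directions just to the right of $\psi_0$ satisfies (5.8). We make the choices of $\theta$, $u$, $u'$, and $E'$ with this $\Theta$.

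For both values of $m$, Lemma 4.1 with a chain of length two gives

$$u^*(zI-H_\phi)^{-1}u=u'^*(zI-H'_\phi)^{-1}u'$$

for all $\phi$ and all large $z$. Let $\phi$ belong to the dense set of Lemma 4.3(b). Then $H_\phi^ju\mapsto H_\phi'^{\,j}u'$, $j\ge0$, defines an isometry $W_\phi:\mathcal E\to\mathcal E'$. It is onto, and $W_\phi H_\phi=H'_\phi W_\phi$. It remains to prove that $W_\phi$ does not depend on $\phi$, since it then intertwines both $H$ and $K$.

Letting $\phi\to\theta$ shows that $H_\theta|_{\mathcal E}$ and $H'_\theta|_{\mathcal E'}$ have the same spectrum. Thus $\mathcal P_a(\theta)\perp\mathcal E$ and $\mathcal P_a'(\theta)\perp\mathcal E'$. Lemma 3.1(d) with $j=a-1$ yields

$$\tilde A=\tilde G\oplus E\ \sim_3\ \tilde G'\oplus E'=\tilde A'.$$

Let $\mu(\psi)$ be the common largest eigenvalue of $\tilde H_\psi$ and $\tilde H'_\psi$, and put

$$p=(\lambda_{a+1}(\theta),-\cos\theta,-\sin\theta),\qquad r(\psi)=(\mu(\psi),-\cos\psi,-\sin\psi).$$

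The eigenvalues of $\tilde H_\theta$ and of $\tilde H'_\theta$ are $\lambda_a(\theta)>\dots>\lambda_n(\theta)$. The first belongs to $\tilde G$ and $\tilde G'$, and the second to $E$ and $E'$. So the hypotheses of Lemma 5.1 hold for $p$ and $r(\theta)$. By continuity, they hold for $p$ and $r(\psi)$ when $\psi$ is near $\theta$.

For such $\psi$, consider the vectors

$$y=L(\eta)^*L_E(r(\psi))^{-1}L(\xi)u\qquad(\xi,\eta\in\mathbb C^3)$$

and their analogues $y'$. Lemma 5.1 gives $y^*(zI-H_\phi)^{-1}u=y'^*(zI-H'_\phi)^{-1}u'$ for large $z$. The vectors $(zI-H'_\phi)^{-1}u'$ span $\mathcal E'$, so $W_\phi y=y'$. Since $y$ and $y'$ do not depend on $\phi$, it is enough to show that the vectors $y$ span $\mathcal E$.

Their span is $\mathcal Y^+$, where

$$\mathcal Y=\sum_\psi L_E(r(\psi))^{-1}\mathcal T,\qquad\mathcal T=\operatorname{span}(u,Hu,Ku),\qquad\dim\mathcal T=2.$$

By (2.1), we are done unless $m=4$ and $\dim\mathcal Y=2$. In that event, $L(r(\psi))\mathcal Y=\mathcal T$ for all $\psi$ near $\theta$. Interlacing gives $\mu\ge\lambda_a$, with equality at $\theta$, so (5.8) implies $\mu(\theta)+\ddot\mu(\theta)>0$. Since $r+\ddot r=(\mu+\ddot\mu,0,0)$, the vectors $r,\dot r,\ddot r$ are independent at $\theta$. Hence the points $r(\psi)$ span $\mathbb R^3$, and $\mathcal Y^+\subset\mathcal T$. This contradicts (2.1) and completes the proof. ∎

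*Remark.* Theorem 5.2 remains true, and sharp, if $A\sim_kA'$ is replaced by equality of the sets of $k\times k$ isometric projections. This hypothesis is stronger, and the examples of Proposition 3.2 satisfy it.

**5.3. Summary of the thresholds.** Table 5.1 lists, for $n\ge3$, the smallest $k$ for which the couplings determine every matrix of a given class.

**Table 5.1.** *Dimension needed to recover an $n\times n$ matrix.*

| Class | Smallest $k$ | Reference |
|---|---|---|
| Irreducible Kippenhahn polynomial | $3$ | Theorem 4.4, Proposition 3.2 |
| Normal | $\lceil n/2\rceil$ | Sections 3.1–3.3 |
| Nonderogatory, or squarefree | $\max(3,\lceil n/2\rceil)$ | Theorem 5.2 |
| Arbitrary complex | between $\max(3,\lceil n/2\rceil)$ and $n$ | exact value open |
| Real nonderogatory, real couplings | at least $2\lfloor n/2\rfloor$ | Proposition 3.3 |

## 6. Conclusion

Projections of half the dimension are needed already to see the whole spectrum of a Hermitian matrix. For nonderogatory matrices of order at least five, we have shown that this dimension also suffices to recover the unitary similarity class. For almost every matrix, three dimensions are enough. Proposition 3.3 shows that it can be essential to use complex isometries even when the data are real.

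We do not know whether Theorem 5.2 holds for all matrices. When the Kippenhahn polynomial has a repeated factor, the eigenvector that starts a chain need not be unique up to a phase, and the multiplicities of the blocks have to be recovered too. Our results also concern exact data and all test matrices. Bounds on the effect of errors, and on the number of test matrices needed, remain to be found.

## References

[1] W. Arveson, *Subalgebras of C\*-algebras* II, Acta Math., 128 (1972), pp. 271–308.

[2] V. Bargmann, *Note on Wigner's theorem on symmetry operations*, J. Math. Phys., 5 (1964), pp. 862–868.

[3] M. J. Cowen and R. G. Douglas, *Complex geometry and operator theory*, Acta Math., 141 (1978), pp. 187–261.

[4] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.

[5] D. Farenick, *Arveson's criterion for unitary similarity*, Linear Algebra Appl., 435 (2011), pp. 769–777.

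[6] C. Fraikin, Yu. Nesterov, and P. Van Dooren, *Optimizing the coupling between two isometric projections of matrices*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 324–345.

[7] H.-L. Gau and P. Y. Wu, *Higher-rank numerical ranges and Kippenhahn polynomials*, Linear Algebra Appl., 438 (2013), pp. 3054–3061.

[8] J. W. Helton, I. Klep, and S. McCullough, *The matricial relaxation of a linear matrix inequality*, Math. Program., 138 (2013), pp. 401–445.

[9] J. W. Helton and I. M. Spitkovsky, *The possible shapes of numerical ranges*, Oper. Matrices, 6 (2012), pp. 607–611.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Cambridge, 2013.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, Berlin, 1976.

[12] R. Kippenhahn, *Über den Wertevorrat einer Matrix*, Math. Nachr., 6 (1951), pp. 193–228.

[13] C.-K. Li and N.-K. Tsing, *On the kth matrix numerical range*, Linear Multilinear Algebra, 28 (1991), pp. 229–239.

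[14] B. Passer and O. M. Shalit, *Compressions of compact tuples*, Linear Algebra Appl., 564 (2019), pp. 264–283.

[15] A. Ruhe, *Rational Krylov sequence methods for eigenvalue computation*, Linear Algebra Appl., 58 (1984), pp. 391–405.
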